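# Optimal Lévy measure search for importance sampling of pure-jump Lévy processes via stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under exponential and fourth moment conditions, stochastic approximation is known to find the best Esscher transform for importance sampling of a pure-jump Lévy process. We show that it can find the best of all equivalent Lévy laws and their total variation limits. Suppose that the payoff is not almost surely zero and that one of these laws is admissible with finite variance. Then the optimal law exists, is unique, and is the almost sure limit in total variation of an explicit recursion. If the payoff has a moment of order above two, a modification of the iterates attains the minimal variance and yields a central limit theorem. For bounded payoffs, a constrained variant obeys a nonasymptotic bound, whose order is minimax over Hölder classes in a compound Poisson model.

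*Keywords:* Esscher transform, Hellinger distance, Lévy measure, Monte Carlo simulation, stochastic approximation, variance reduction.

*Mathematics Subject Classification:* 65C05, 62L20, 60G51.

## 1 Introduction

Importance sampling computes an expectation by simulating under a different law and correcting with the likelihood ratio. An adaptive scheme can at best reach the smallest variance available in the family of laws that it searches. For a Lévy process, the natural family consists of the laws under which it is still a Lévy process. This family is in general infinite dimensional, since the Lévy measure may be multiplied by a function of the jump size.

Following the Gaussian work of Su and Fu [19] and Arouna [2], Kawai [13] applied stochastic approximation to the Esscher transforms, whose multiplier is $e^{\lambda\cdot z}$. His Theorems 3.2 and 3.7 give almost sure convergence to the best $\lambda$, in a compact set or in $\mathbb R^d$. They require exponential moments of the process and weighted fourth moments of the payoff. Lemaire and Pagès [16] removed the projections under growth conditions. Ben Alaya, Hajji and Kebaier [4] accounted for the truncation of small jumps, and Ryu and Boyd [17] obtained rates for exponential families on compact parameter sets. Sample average methods were developed for the Esscher parameter by Jiang, Xu and Fu [12] and, closest to the present work, for finitely many Poisson intensities by Badouraly Kassim, Lelong and Loumrhari [3].

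All these searches run in a fixed finite dimension. In infinite dimension, Genin and Tankov [8] minimize a large deviations proxy of the variance over time-dependent Esscher transforms. Arandjelović, Rheinländer and Shevchenko [1] show that an optimal Gaussian drift exists and can be approximated by neural networks, but leave the convergence of the training open.

Our purpose is to prove almost sure convergence to the optimum over the whole family of Lévy laws described in Section 2.1. We know of no earlier result of this kind. The main result, Theorem 3.4, goes beyond the theorems of [13] in two respects.

* **The limit is better.** Its variance is at most that of every Esscher transform, and is strictly smaller unless that transform is itself optimal among all these laws. The gain can be arbitrarily large (Example 4.1).
* **The moment conditions disappear.** We assume only that the payoff is nonzero and that the minimization problem has a finite value. The process need not have exponential moments, and the payoff need not be square integrable (Example 4.2).

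Two devices make this possible. We iterate on the square root of the multiplier, in which the problem is strongly convex with a constant that does not depend on the dimension. We also replace the squared payoff by the product of the absolute payoffs of two coupled paths. Without some such device, even the exact minimizers of the variance on finer and finer grids may stay away from the optimum (Example 4.3).

Section 2 describes the family of laws and proves existence and uniqueness of the optimum. Section 3 treats a constrained algorithm, with rates for bounded payoffs, and then the unconstrained algorithm and the variance it attains. Section 4 contains examples, and Section 5 some closing comments.

## 2 Preliminaries

Let $X=\{X_t:t\in[0,T]\}$ be a Lévy process in $\mathbb R^d$ with triplet $(\gamma,0,\nu)$, where $\nu\neq0$. Its law is $\mathbb P$, with expectation $\mathbb E$. Put $\mathbb R_0^d:=\mathbb R^d\setminus\{0\}$ and $\mu:=T\nu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and functions that agree $\mu$-a.e. are identified. The number of jumps of $X$ with size in $B$ is $N(B)$.

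We set $0/0:=0$ and $a/0:=+\infty$ for $a>0$, so that division is lower semicontinuous on $[0,\infty)^2$. The letter $K$ denotes a finite constant that may change from line to line.

### 2.1 Changes of the Lévy measure

Define the complete metric space
$$\mathscr U:=\{u:\mathbb R_0^d\to[0,\infty)\text{ measurable}:\ \|u-1\|<+\infty\}.$$
If $u\in\mathscr U$ equals $1$ outside a set of finite measure, put
$$L_u:=\exp\Big(-\int(u^2-1)\,d\mu\Big)\prod_{t\le T:\,\Delta X_t\ne0}u(\Delta X_t)^2.\tag{2.1}$$
The exponential formula $\mathbb E\prod f(\Delta X_t)=\exp\int(f-1)\,d\mu$ gives $\mathbb EL_u=1$. From (2.1),
$$\sqrt{L_uL_v}=e^{-\|u-v\|^2/2}L_{\sqrt{uv}},\tag{2.2}$$
and therefore
$$\mathbb E\big(\sqrt{L_u}-\sqrt{L_v}\big)^2=2\big(1-e^{-\|u-v\|^2/2}\big).\tag{2.3}$$

For general $u\in\mathscr U$, let $u^{(k)}$ equal $u$ on $\{|z|>1/k\}$ and $1$ elsewhere. By (2.3), $L_{u^{(k)}}$ converges in $L^1(\mathbb P)$. We call the limit $L_u$, and (2.2) and (2.3) remain valid.

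Set $d\mathbb Q_u:=L_u\,d\mathbb P$. Under $\mathbb Q_u$, the process $X$ is Lévy with triplet
$$\Big(\gamma+\int_{|z|\le1}z(u^2-1)\,d\nu,\ 0,\ u^2\nu\Big).$$
For $u>0$ this is Theorems 33.1 and 33.2 of Sato [18], which also show that every Lévy law equivalent to $\mathbb P$ is of this form. In general, $\{u=0\}$ has finite measure, and one conditions on the absence of jumps in that set.

By (2.3), convergence in $\mathscr U$ is equivalent to convergence of the laws in total variation, and the same holds for the Cauchy property. Hence $\{\mathbb Q_u:u\in\mathscr U\}$ is the total variation closure of the Lévy laws equivalent to $\mathbb P$. The Esscher transform with parameter $\lambda$, when it exists, corresponds to $u_\lambda(z):=e^{\lambda\cdot z/2}$.

**Lemma 2.1.** *Let $u\in\mathscr U$, $\delta\in(0,1/2]$ and $q>0$.*

*(i) We have $\|u\vee\delta-u\|\le2\delta\|u-1\|$ and $L_{u\vee\delta}\ge e^{-4\delta^2\|u-1\|^2}L_u$.*

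*(ii) If $u\ge\delta$, then*
$$\log\mathbb E L_u^{-q}=\int\big(u^{-2q}-1+q(u^2-1)\big)d\mu\le2q(q+1)\delta^{-2q-2}\|u-1\|^2.$$

*Proof.* Suppose first that (2.1) applies. Part (i) follows from $\mu(u<\delta)\le4\|u-1\|^2$. The equality in (ii) is the exponential formula. Its integrand vanishes at $u=1$ together with its first derivative, and its second derivative is at most $4q(q+1)\delta^{-2q-2}$ on $[\delta,\infty)$. This gives the inequality.

For general $u$, pass to the limit along $u^{(k)}$. In (ii), the bound with exponent $q+1$ provides uniform integrability. □

### 2.2 Importance sampling variance reduction

Let $F=F(X)$ be a real measurable functional of the path. Define
$$J(u):=\mathbb E[F^2/L_u],\qquad J^*:=\inf_{u\in\mathscr U}J(u).$$
Our standing assumption is
$$\mathbb P(F\ne0)>0\quad\text{and}\quad J^*<+\infty.\tag{A}$$

If $J(u)<+\infty$, then $\mathbb Q_u$ is admissible, meaning that $L_u>0$ a.s. on $\{F\ne0\}$. Moreover, $(\mathbb E|F|)^2\le J(u)$ by the Cauchy–Schwarz inequality. Thus (A) implies that $C:=\mathbb EF$ exists and that $J^*>0$. For such $u$, the Monte Carlo summand $F/L_u$ has mean $C$ under $\mathbb Q_u$ and variance
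$$V(u):=J(u)-C^2.$$
Put $V^*:=J^*-C^2$. Every nonzero square integrable payoff satisfies (A), since $J(1)=\mathbb EF^2$. If (A) fails, then $J$ is identically $0$ or $+\infty$, and there is nothing to optimize.

The next proof adapts the geometric mean argument for reverse information projections of Csiszár and Matúš [7]. See Kumar and Sason [14] for related results on Rényi divergences.

**Proposition 2.2.** *Under (A), $J$ has a unique minimizer $u^*\in\mathscr U$, and*
$$J(u)\ge J^*e^{\|u-u^*\|^2},\qquad u\in\mathscr U.\tag{2.4}$$

*Proof.* Let $\psi\ge0$ be a random variable, possibly on an extension of the probability space. Put $J_\psi(u):=\mathbb E[\psi/L_u]$ and $m_\psi:=\inf J_\psi$. As above, $m_\psi\ge(\mathbb E\sqrt\psi)^2$.

The function $\sqrt{uv}$ lies between $u$ and $v$, so it belongs to $\mathscr U$. By (2.2) and the Cauchy–Schwarz inequality,
$$m_\psi^2\le J_\psi(\sqrt{uv})^2\le e^{-\|u-v\|^2}J_\psi(u)J_\psi(v).\tag{2.5}$$
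For $\psi=F^2$, this shows that every minimizing sequence is Cauchy. Its limit $u^*$ is a minimizer by (2.3) and Fatou's lemma. Taking $v=u^*$ in (2.5) gives (2.4), and hence uniqueness. □

In particular, $V(u_\lambda)-V^*\ge J^*\|u_\lambda-u^*\|^2$ for every Esscher transform. We also need to know that the optimal value cannot drop under a small perturbation of the payoff.

**Lemma 2.3.** *Assume (A). Let $\phi_j\ge0$ be random variables, possibly on an extension of the probability space, with $\phi_j\to F^2$ in probability. Then $\liminf_j\mathbb E[\phi_j/L_{w_j}]\ge J^*$ for every sequence $\{w_j\}$ in $\mathscr U$.*

*Proof.* Otherwise, we may pass to a subsequence along which $\phi_j\to F^2$ a.s. and $\mathbb E[\phi_j/L_{w_j}]\le a<J^*$. Put $\psi_k:=\inf_{j\ge k}\phi_j$. Then $\psi_k\uparrow F^2$, and $m_{\psi_k}$ increases to some $m\in(0,a]$.

Choose $y_k\in\mathscr U$ with $J_{\psi_k}(y_k)\le m+1/k$. For $l\ge k$ we also have $J_{\psi_k}(y_l)\le m+1/k$, so (2.5) gives
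$$m_{\psi_k}^2e^{\|y_k-y_l\|^2}\le(m+1/k)^2.$$
Thus $y_k$ converges to some $y\in\mathscr U$. Fatou's lemma yields $J(y)\le m<J^*$, a contradiction. □

## 3 Convergence of stochastic approximation algorithms

A *grid* $\Gamma$ is a nonempty finite family of disjoint Borel sets $c\subset\mathbb R_0^d$, called cells, with $0<\mu(c)<+\infty$. Let $\mathscr U_\Gamma$ be the set of strictly positive functions that are constant on each cell and equal to $1$ outside the cells. Simulating under such a function only requires changing the arrival rates of finitely many classes of jumps.

For $u\in\mathscr U_\Gamma$, define the random function
$$G(u):=\sum_{c\in\Gamma}\Big(\frac{N(c)}{\mu(c)u(c)}-u(c)\Big)\mathbb 1_c .\tag{3.1}$$
It is half the $L^2(\mu)$-gradient of $\log L_u$ on $\mathscr U_\Gamma$. Both algorithms rest on the following pathwise inequality.

**Lemma 3.1.** *For $u,v\in\mathscr U_\Gamma$,*
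$$2\langle v-u,G(u)\rangle\ge1-\frac{L_u}{L_v}+\|u-v\|^2.\tag{3.2}$$

*Proof.* Use $x-1\ge\log x$ and $-2u(v-u)=-(v^2-u^2)+(v-u)^2$ to get
$$2\langle v-u,G(u)\rangle\ge\sum_c2N(c)\log\frac{v(c)}{u(c)}-\int(v^2-u^2)\,d\mu+\|u-v\|^2.$$
The first two terms add up to $\log(L_v/L_u)$, which is at least $1-L_u/L_v$. □

Below, $X^1,X^2,\dots$ are independent paths with law $\mathbb P$, and step $n$ uses $X^n$. We write $G_n$ for $G(u_n)$ evaluated on $X^n$. The symbol $\mathbb E_n$ denotes conditional expectation given everything drawn before step $n$.

### 3.1 Constrained algorithms

Fix a grid $\Gamma$ and constants $\delta\in(0,1/2]$, $R>0$ and $\alpha>0$. Set
$$H:=\{u\in\mathscr U:\ \delta\le u\le1/\delta,\ \|u-1\|\le R\}.$$
Let $\Pi$ be the projection onto the compact convex set $H\cap\mathscr U_\Gamma$. Starting from $u_1:=1$, define
$$u_{n+1}:=\Pi\Big[u_n+\frac{\alpha}{n+1}\,\frac{F(X^n)^2}{L_{u_n}(X^n)}\,G_n\Big],\qquad\bar u_n:=\frac2{n(n+1)}\sum_{k=1}^nku_k.\tag{3.3}$$
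The averaging weights, and the telescoping argument that goes with them, are those of Lacoste-Julien, Schmidt and Bach [15]. Let $\pi_\Gamma u$ equal the $\mu$-average of $u$ on each cell, and $1$ elsewhere.

**Theorem 3.2.** *Assume that $|F|\le1$, $\mathbb P(F\neq0)>0$ and $\alpha\ge2/J^*$. There is a constant $K$, depending only on $\delta$ and $R$, such that*
$$\mathbb EV(\bar u_n)\le\inf_{H\cap\mathscr U_\Gamma}V+K\alpha|\Gamma|/n.$$
*If moreover $u^*\in H$, then*
$$J^*\,\mathbb E\|\bar u_n-u^*\|^2\le\mathbb EV(\bar u_n)-V^*\le K\big(\alpha|\Gamma|/n+\|u^*-\pi_\Gamma u^*\|^2\big).\tag{3.4}$$

*Proof.* Let $u\in H\cap\mathscr U_\Gamma$. By (2.1), the measure $L_u^{-2}\,d\mathbb P$ is proportional to $\mathbb Q_{1/u^2}$. Under that law, $N(c)$ is Poisson with mean $u(c)^{-4}\mu(c)$. Lemma 2.1(ii) therefore gives
$$\mathbb E\big[L_u^{-2}\|G(u)\|^2\big]=\mathbb E[L_u^{-2}]\sum_c\Big(u(c)^{-6}+\mu(c)\big(u(c)^{-5}-u(c)\big)^2\Big)\le K|\Gamma|.$$

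Fix $v\in H\cap\mathscr U_\Gamma$, and put $a_n:=\mathbb E\|u_n-v\|^2$ and $e_n:=\mathbb EJ(u_n)-J(v)$. Multiplying (3.2) by $F^2/L_u$ and integrating, we get
$$2\,\mathbb E\big[(F^2/L_u)\langle v-u,G(u)\rangle\big]\ge J(u)-J(v)+J^*\|u-v\|^2.$$
Since $\Pi$ is nonexpansive and $\alpha J^*\ge2$, it follows that
$$a_{n+1}\le\frac{n-1}{n+1}a_n-\frac{\alpha}{n+1}e_n+\frac{K\alpha^2|\Gamma|}{(n+1)^2}.$$
Multiply by $n(n+1)$ and sum to obtain $\sum_{k\le n}ke_k\le K\alpha|\Gamma|n$. The function $J$ is convex on $\mathscr U_\Gamma$, because $1/L_u$ is the exponential of a convex function of $u$. The first claim follows.

Now let $u^*\in H$ and $v:=\pi_\Gamma u^*$, which belongs to $H\cap\mathscr U_\Gamma$. Put $h:=\log(v/u^*)$ and $w_s:=u^*e^{sh}$ for $|s|\le1$. Then
$$\|h\|\le\|v-u^*\|/\delta,\qquad\delta^3\le w_s\le\delta^{-3},\qquad\|\log w_s\|\le3R/\delta.$$
By Lemma 2.1(ii), $\mathbb E[1/L_{w_s}]=e^{\Phi(s)}$, where
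$$\Phi(s):=\int\big(2\cosh(2\log w_s)-2\big)\,d\mu.$$
The preceding bounds and differentiation under the integral give $\Phi\le K$, $|\Phi'|\le K\|h\|$ and $|\Phi''|\le K\|h\|^2$.

By (2.2), $\sqrt{L_{w_1}L_{w_{-1}}}\le L_{w_0}$. Hence $1/L_{w_1}+1/L_{w_{-1}}-2/L_{w_0}\ge0$. Using $J(w_{-1})\ge J^*$ and then $F^2\le1$, we obtain
$$J(v)-J^*\le J(w_1)+J(w_{-1})-2J(w_0)\le e^{\Phi(1)}+e^{\Phi(-1)}-2e^{\Phi(0)}\le K\|h\|^2.$$
This proves the second inequality in (3.4). The first follows from (2.4). □

The next result shows that the order given by (3.4) cannot be improved in general.

**Proposition 3.3.** *Let $T=1$, let $\nu$ be Lebesgue measure on $(0,1]^d$, and let $s\in(0,1]$. Consider the class of payoffs with $|F|\le1$, $J^*\ge1/12$, $1/2\le u^*\le2$ and $|u^*(z)-u^*(z')|\le|z-z'|^s$. There are positive constants $K$ and $K'$, depending only on $s$ and $d$, with the following properties.*

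*(i) Take $\delta=1/2$, $R=1$, $\alpha=24$ and the grid of $m^d$ equal cubes, where $m:=\lceil n^{1/(2s+d)}\rceil$. Then $\mathbb EV(\bar u_n)-V^*\le Kn^{-2s/(2s+d)}$ throughout the class.*

*(ii) For any rule that selects $\hat u\in\mathscr U$ from the data $\{(X^k,F(X^k))\}_{k\le n}$, some payoff in the class has $\mathbb EV(\hat u)-V^*\ge K'n^{-2s/(2s+d)}$.*

*Proof.* Part (i) follows from (3.4), since $\|u^*-\pi_\Gamma u^*\|\le(\sqrt d/m)^s$.

For (ii), fix a nonzero Lipschitz function $\varphi$ that vanishes outside the unit cube and has integral zero. For $\omega\in\{0,1\}^{m^d}$, indexed by $i\in\{0,\dots,m-1\}^d$, put
$$g_\omega(z):=1+\eta m^{-s}\sum_i\omega_i\varphi(mz-i).$$
For a small constant $\eta>0$, we have $1/2\le g_\omega\le3/2$, and $\sqrt{g_\omega}$ satisfies the Hölder condition.

Let $\sigma$ be a map of $(0,1]$ that permutes $\ell$ equal subintervals by translations. Let $F_{\omega,\sigma}$ be the indicator that $X$ has exactly one jump, and that its time $t$ and size $z$ satisfy $\sigma(t)\le g_\omega(z)^2/4$. With $a:=\int u^2\,dz$, the Cauchy–Schwarz inequality gives
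$$J(u)=\frac{e^{a-2}}4\int\frac{g_\omega^2}{u^2}\,dz\ge\frac{e^{a-2}}{4a}\ge\frac1{4e},$$
with equality at $u=\sqrt{g_\omega}$. Thus $F_{\omega,\sigma}$ belongs to the class, with $u^*=\sqrt{g_\omega}$.

Draw $\sigma$ uniformly at random and let $\ell\to\infty$ with $n$ fixed. With probability tending to one, the jump times of the one-jump paths lie in distinct subintervals. The images of these subintervals form a uniform sample without replacement. Hence the law of the data converges in total variation to the law under which, given the paths, the one-jump paths have independent Bernoulli payoffs with parameters $g_\omega(z)^2/4\in[1/16,9/16]$.

In this limit, changing one coordinate of $\omega$ costs relative entropy at most $Kn\eta^2m^{-2s-d}\le K\eta^2$. By Pinsker's inequality, for small $\eta$ and large $\ell$ the data laws of neighboring $\omega$ are within total variation distance $1/2$. Assouad's lemma [21, Theorem 2.12] then states that every estimator of $\omega$ makes at least $m^d/4$ expected coordinate errors for some $\omega$.

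Estimate each $\omega_i$ by the candidate that is closer to $\hat u$ in $L^2$ on the $i$-th cube. Each error contributes at least a constant times $m^{-2s-d}$ to $\|\hat u-\sqrt{g_\omega}\|^2$. So for some $(\omega,\sigma)$, the quantity $\mathbb E\|\hat u-u^*\|^2$ is at least a constant times $m^{-2s}$. Now apply (2.4). □

### 3.2 Unconstrained algorithms

We now drop the constraint set and refine the grid as the iteration proceeds. Robbins–Monro schemes on growing subspaces have been studied for other problems, for instance by Chen and White [6] and Zhang and Simon [22].

Let $\Gamma_1,\Gamma_2,\dots$ be grids satisfying the following condition.

**(G)** Each cell of $\Gamma_j$ is, up to a null set, a union of cells of $\Gamma_{j+1}$. For every Borel set $B$ with $\mu(B)<+\infty$, there are unions $B_j$ of cells of $\Gamma_j$ with $\mu(B\triangle B_j)\to0$.

For any $\nu$, one may take the non-null dyadic cubes of side $2^{-k}$ in $(-k,k]^d\setminus(-2^{-k},2^{-k}]^d$, with $k=k(j)$ nondecreasing and tending to infinity as slowly as desired.

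Divide the steps into stages $n_j\le n<n_{j+1}$, with $n_1=1$, and let $j(n)$ be the stage of step $n$. Choose levels $2\le b_j\uparrow+\infty$ and gains $\varepsilon_n>0$ such that
$$\tau:=\inf_j\sum_{n_j\le n<n_{j+1}}\varepsilon_n>0,\qquad\sum_n\varepsilon_n^2\,b_{j(n)}^4\,|\Gamma_{j(n)}|<+\infty.\tag{3.5}$$
These conditions do not involve $F$. They hold, for example, with $\varepsilon_n=\alpha/n$, $n_j=2^{j-1}$, $b_j=2^{1+j/10}$ and $|\Gamma_j|=O(2^{j/2})$. Any gains with $\sum\varepsilon_n=+\infty$ and $\sum\varepsilon_n^2<+\infty$ can be accommodated by taking long enough stages.

Let $\mathscr F_j$ be the $\sigma$-field generated by the times of the jumps of $X$ in each cell of $\Gamma_j$. A *$j$-twin* $X'$ of $X$ is constructed as follows.

1. For each jump with size in a cell $c\in\Gamma_j$, keep its time and redraw its size from $\nu(\cdot\cap c)/\nu(c)$.
2. Replace the rest of the process by an independent copy.

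By the Lévy–Itô decomposition, $X$ and $X'$ are conditionally independent and identically distributed given $\mathscr F_j$. Such pairs are used in sensitivity analysis to estimate squared conditional expectations; see Sobol' [20].

Start from $u_1:=1$. At step $n$, with $j=j(n)$, draw $X^n$ and a $j$-twin $X'^n$, compute $G_n$ on the grid $\Gamma_j$, and set
$$W_n:=\frac{|F(X^n)F(X'^n)|}{L_{u_n}(X^n)}\wedge b_j,\qquad u_{n+1}:=\big(u_n+\varepsilon_nW_nG_n\big)\vee\frac1{b_j}.\tag{3.6}$$
Truncating importance weights is a familiar device; see Ionides [11]. By induction, $u_n\in\mathscr U_{\Gamma_{j(n)}}$ and $u_n\ge1/b_{j(n)}$. Each step uses two payoff evaluations and stores one number per cell.

**Theorem 3.4.** *Assume (A), (G) and (3.5). Then the sequence (3.6) satisfies $\|u_n-u^*\|\to0$ a.s. In particular, $\mathbb Q_{u_n}$ converges a.s. in total variation to the unique law of minimal variance in $\{\mathbb Q_u:u\in\mathscr U\}$.*

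The purpose of the twins appears in the next lemma. It supplies step functions that are asymptotically optimal for the twinned objective, although their true variance may be infinite. On one probability space, take $X$ and a $j$-twin $X^{(j)}$ for every $j$. Put
$$U_j:=|F(X)F(X^{(j)})|,\qquad\kappa_j:=\inf_{u\in\mathscr U}\mathbb E\big[(U_j/L_u)\wedge b_j\big].$$

**Lemma 3.5.** *Assume (A) and (G).*

*(i) There are $v_j\in\mathscr U_{\Gamma_j}$ with $v_j\ge1/b_j$, $\|v_j-u^*\|\to0$, $\mathbb E[U_j/L_{v_j}]<+\infty$ and $\limsup_j\mathbb E[U_j/L_{v_j}]\le J^*$.*

*(ii) We have $\liminf_j\kappa_j\ge J^*$.*

*Proof.* By (G), up to null sets, the $\mathscr F_j$ increase and generate the jump measure of $X$, and hence $X$ itself. Put $f_j:=\mathbb E[\,|F|\mid\mathscr F_j]$. Then $\mathbb E[U_j\mid\mathscr F_j]=f_j^2$, and $f_j\to|F|$ in $L^1$ by martingale convergence.

(i) Let $w_j\ge0$ be given by $w_j^2:=\pi_{\Gamma_j}\big((u^*)^2\big)$. Under both $\mathbb Q_{u^*}$ and $\mathbb Q_{w_j}$, the jump times in the cells form independent Poisson processes, and the rates agree. Since $L_{w_j}$ is $\mathscr F_j$-measurable,
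$$L_{w_j}=\mathbb E[L_{u^*}\mid\mathscr F_j].$$
Martingale convergence and (2.3) give $\|w_j-u^*\|\to0$.

The conditional Cauchy–Schwarz inequality gives
$$f_j^2\le\mathbb E[F^2/L_{u^*}\mid\mathscr F_j]\,L_{w_j}.$$
Hence $\mathbb E[U_j/L_{w_j}]=\mathbb E[f_j^2/L_{w_j}]\le J^*$. Take $v_j:=w_j\vee b_j^{-1}$. By Lemma 2.1(i), $\|v_j-u^*\|\to0$ and
$$\mathbb E[U_j/L_{v_j}]\le J^*\exp\big(4b_j^{-2}\|w_j-1\|^2\big)\to J^*.$$

(ii) We have
$$\mathbb E\big||F(X^{(j)})|-|F(X)|\big|\le2\,\mathbb E\big||F|-f_j\big|\to0,$$
so $U_j\to F^2$ in probability. Suppose that, along a subsequence, $\mathbb E[(U_j/L_{y_j})\wedge b_j]\le a<J^*$ for some $y_j\in\mathscr U$. The event $E_j:=\{U_j/L_{y_j}\le b_j\}$ then has probability at least $1-a/b_j$. Thus $\phi_j:=U_j\mathbb 1_{E_j}\to F^2$ in probability, while $\mathbb E[\phi_j/L_{y_j}]\le a$. This contradicts Lemma 2.3. □

*Proof of Theorem 3.4.* Write $j=j(n)$ and $Z_n:=\|u_n-v_j\|^2$.

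*Step 1: drift and noise.* Put $r_j:=(\mathbb E[U_j/L_{v_j}]-\kappa_j)^+$, which tends to zero by Lemma 3.5. Multiply (3.2) by $W_n$, and use $W_nL_{u_n}(X^n)\le|F(X^n)F(X'^n)|$ and $\mathbb E_nW_n\ge\kappa_j$. This gives
$$2\,\mathbb E_n\big[W_n\langle v_j-u_n,G_n\rangle\big]\ge\kappa_j(1+Z_n)-\mathbb E[U_j/L_{v_j}]\ge\kappa_jZ_n-r_j.\tag{3.7}$$
Since $N(c)$ is Poisson with mean $\mu(c)$ and $u_n\ge1/b_j$,
$$\mathbb E_n\|G_n\|^2=\sum_{c\in\Gamma_j}\Big(u_n(c)^{-2}+\mu(c)\big(u_n(c)^{-1}-u_n(c)\big)^2\Big)\le b_j^2|\Gamma_j|+4b_j^2\|u_n-1\|^2.$$
Now $W_n\le b_j$ and $\sup_j\|v_j-1\|<+\infty$. Therefore
$$\varepsilon_n^2\,\mathbb E_n\big[W_n^2\|G_n\|^2\big]\le s_n(1+Z_n),\qquad s_n:=K\varepsilon_n^2b_j^4|\Gamma_j|,\tag{3.8}$$
and $\sum s_n<+\infty$ by (3.5).

*Step 2: a scalar recursion.* Define
$$A_n:=\frac{2\varepsilon_nW_n\langle v_j-u_n,G_n\rangle}{1+Z_n},\qquad B_n:=\frac{\varepsilon_n^2W_n^2\|G_n\|^2}{1+Z_n},\qquad\xi_n:=\mathbb E_nA_n-A_n+B_n.$$
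By (3.8), $\mathbb E_nA_n^2\le4s_n$ and $\mathbb E_nB_n\le s_n$. So $\sum(\mathbb E_nA_n-A_n)$ is an $L^2$-bounded martingale, and $\sum B_n$ has finite mean. Hence $\sum\xi_n$ converges a.s.

As $v_j\ge1/b_j$, the maximum in (3.6) does not increase the distance to $v_j$. Thus
$$1+\|u_{n+1}-v_j\|^2\le(1+Z_n)(1-A_n+B_n).$$
Put $D_n:=\log(1+Z_n)$ and $d_n:=\|v_{j(n+1)}-v_{j(n)}\|$. The function $x\mapsto\log(1+x^2)$ is $1$-Lipschitz, and $\log(1+x)\le x$. Together with (3.7), these facts give
$$D_{n+1}\le D_n-\varepsilon_n\big(\kappa_{j(n)}(1-e^{-D_n})-r_{j(n)}\big)+\xi_n+d_n.\tag{3.9}$$

The term $d_n$ tends to zero, and it vanishes unless $n$ ends a stage. An interval of steps that contains $q$ stage ends contains at least $q-1$ complete stages. Hence
$$\sum_{k=l}^{n-1}d_k\le\Big(\sup_{k\ge l}d_k\Big)\Big(1+\frac1\tau\sum_{k=l}^{n-1}\varepsilon_k\Big).\tag{3.10}$$

*Step 3: convergence.* Fix an outcome for which $\sum\xi_n$ converges. Let $a>0$ and $\theta:=J^*(1-e^{-a})/2$. Choose $l_0$ so that, for all $k\ge l\ge l_0$,
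$$\kappa_{j(k)}\ge\frac{J^*}2,\qquad r_{j(k)}\le\frac\theta4,\qquad\varepsilon_k\theta\le a,\qquad d_k\le a\wedge\frac{\tau\theta}4,\qquad\Big|\sum_{i=l}^k\xi_i\Big|\le a.$$
If $l\ge l_0$ and $D_k>a$ for all $l\le k<n$, then (3.9) and (3.10) yield
$$D_n\le D_l-\frac\theta2\sum_{k=l}^{n-1}\varepsilon_k+2a.\tag{3.11}$$
Since $\sum\varepsilon_k=+\infty$, the sequence $D_n$ must visit $[0,a]$ after time $l_0$. By (3.9), one step from $[0,a]$ leads to a value at most $4a$. By (3.11), the sequence then stays at most $6a$ until its next visit to $[0,a]$.

So $\limsup D_n\le6a$ for every $a>0$. Hence $Z_n\to0$, and the claim follows from $\|v_j-u^*\|\to0$. □

Convergence of the laws does not by itself imply convergence of the variances. The next theorem provides the latter. Its first part uses the defensive mixtures of Hesterberg [10].

**Theorem 3.6.** *Work under the assumptions of Theorem 3.4.*

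*(i) If $\mathbb EF^2<+\infty$ and $\rho\in(0,1)$, the importance sampling variance under $\rho\mathbb P+(1-\rho)\mathbb Q_{u_n}$ converges a.s. to a limit that is at most $\rho V(1)+(1-\rho)V^*$.*

*(ii) Suppose that $\mathbb E|F|^p<+\infty$ for some $p>2$. For each $k\ge1$, draw $2^k$ further independent paths under $\mathbb P$. Among the functions $u=u_{2^k}\vee i^{-1}$, with integers $2\le i\le2+\log k$, let $\hat u_k$ minimize the empirical mean of $F^2/L_u$ over these paths. Then*
$$V(\hat u_k)\to V^*\quad\text{a.s.}$$
*If $\hat C_k$ is the mean of $F/L_{\hat u_k}$ over $\ell_k\to\infty$ conditionally independent paths with law $\mathbb Q_{\hat u_k}$, then $\sqrt{\ell_k}\,(\hat C_k-C)$ converges in law to $\mathcal N(0,V^*)$.*

*Proof.* Condition on a realization of $\{u_n\}$ that converges to $u^*$.

(i) The second moment is $\mathbb E[F^2/(\rho+(1-\rho)L_{u_n})]$. Its integrand is at most $F^2/\rho$, so it converges to the same expression with $u^*$ in place of $u_n$. By convexity of $1/x$, the limit is at most $\rho J(1)+(1-\rho)J^*$.

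(ii) Choose $1<r<\min(2,p/2)$ and put $q:=rp/(p-2r)$. Hölder's inequality and Lemma 2.1(ii) give
$$\sup_n\mathbb E\big[(F^2/L_{u_n\vee i^{-1}})^r\big]\le K\exp(Ki^{2q+2}).\tag{3.12}$$
For fixed $i$, these variables are therefore uniformly integrable. With Lemma 2.1(i), we get
$$\lim_nJ(u_n\vee i^{-1})=J(u^*\vee i^{-1})\le J^*\exp\big(4i^{-2}\|u^*-1\|^2\big).\tag{3.13}$$

Let $\Delta_{k,i}$ be the difference between the empirical mean and $J(u_{2^k}\vee i^{-1})$. The inequality of von Bahr and Esseen [5] states that $\mathbb E|\sum Y_l|^r\le2\sum\mathbb E|Y_l|^r$ for independent centered $Y_l$ and $1\le r\le2$. With (3.12), it gives
$$\sum_k\ \sum_{2\le i\le2+\log k}\mathbb E|\Delta_{k,i}|^r\le K\sum_k(2+\log k)\,2^{-k(r-1)}e^{K(2+\log k)^{2q+2}}<+\infty.$$
Thus $\max_i|\Delta_{k,i}|\to0$ a.s. It follows that $\limsup_kJ(\hat u_k)$ is at most the right side of (3.13) for every $i$. Hence $J(\hat u_k)\to J^*$.

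Now condition also on $\{\hat u_k\}$. By (2.4), $\hat u_k\to u^*$. So $F/L_{\hat u_k}$ and $F^2/L_{\hat u_k}$ converge in $\mathbb P$-probability to finite limits, and the latter converges in $L^1(\mathbb P)$ by Scheffé's lemma. For $\eta>0$, we conclude that
$$\mathbb E_{\mathbb Q_{\hat u_k}}\Big[\frac{F^2}{L_{\hat u_k}^2};\ \frac{|F|}{L_{\hat u_k}}>\eta\sqrt{\ell_k}\Big]=\mathbb E\Big[\frac{F^2}{L_{\hat u_k}};\ \frac{|F|}{L_{\hat u_k}}>\eta\sqrt{\ell_k}\Big]\to0.$$
The Lindeberg–Feller theorem gives the conditional central limit theorem. Dominated convergence removes the conditioning. □

**Remark 3.7.** Both convergence theorems of [13] require $\mathbb EF^4<+\infty$, because their parameter sets contain the origin. Theorem 3.6(ii) therefore applies whenever either of them does. If $\ell_k/2^k\to\infty$, the search takes a vanishing fraction of all payoff evaluations. □

**Remark 3.8.** The search may use the current measure. Draw $X^n$ from $\rho_n\mathbb P+(1-\rho_n)\mathbb Q_{u_n}$, with deterministic $\rho_n\in(0,1]$, and divide $W_n$ by $\rho_n+(1-\rho_n)L_{u_n}(X^n)$. Then (3.7) is unchanged, and the right side of (3.8) gains a factor $1/\rho_n$. So Theorem 3.4 holds if the series in (3.5) converges with this extra factor. □

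## 4 Illustrations

In all three examples, $d=T=1$.

**Example 4.1.** (Gain over the Esscher transform) Let $X$ be compound Poisson with $\nu$ the standard Gaussian law, as for each component in Example 4.2 of [13]. Let $F=\mathbb 1(|X_1|>x)$, so that $C=\mathbb P(|X_1|>x)$. By symmetry,
$$J(u_\lambda)=\exp(e^{\lambda^2/2}-1)\,\mathbb E[F\cosh(\lambda X_1)]\ge J(1).$$
The best Esscher transform thus gives no reduction at all. The weakness of a single tilt for two-sided events is well known; see Glasserman and Wang [9].

Take instead $u(z)^2=\cosh(\lambda z)$ with $\lambda>0$, and let $N$ be the total number of jumps. Since $\cosh y\ge e^{|y|}/2$,
$$1/L_u\le\exp(e^{\lambda^2/2}-1)\,2^Ne^{-\lambda|X_1|}.$$
Therefore
$$J(u)\le2\exp(e^{\lambda^2/2}-1-2\lambda x)\,\mathbb E[2^Ne^{\lambda X_1}]\le\exp(3e^{\lambda^2/2}-2\lambda x).$$
With $\lambda=\sqrt{2\log x}$, this gives $\log J^*\le-(2-o(1))x\sqrt{2\log x}$ as $x\to\infty$.

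On the other hand, restricting to $N=k:=\lceil x/\sqrt{2\log x}\rceil$ gives
$$\log C\ge-(1+o(1))\Big(k\log k+\frac{x^2}{2k}\Big)=-(1+o(1))\,x\sqrt{2\log x}.$$
Hence $V^*\le C^{2-o(1)}$, whereas every Esscher transform has variance at least $C(1-C)$. □

**Example 4.2.** (No exponential moment and infinite crude variance) Let $X$ be symmetric stable with index in $(1,2)$, and let $F=|X_1|$. No nontrivial Esscher transform exists, and $\mathbb EF^2=+\infty$.

Take $u(z)^2=1\vee|z|$, which defines an element of $\mathscr U$. Write $X_1=Y+\sum_{i\le M}z_i$, where the $z_i$ are the jumps with $|z_i|>1$. The variable $Y$ has all moments. Since $1/L_u\le K/\prod_{i\le M}|z_i|$,
$$J(u)\le K\,\mathbb E\Big[Y^2+M\sum_{i\le M}|z_i|\Big]<+\infty.$$
So (A) holds, and Theorem 3.4 applies. □

**Example 4.3.** (Direct minimization on grids can fail) Let $\nu$ be Lebesgue measure on $(0,1]$, and let the cells be dyadic intervals. Enumerate all dyadic subintervals as $I_1,I_2,\dots$. Choose a Borel set $S\subset(0,1]$ such that $S$ and its complement $S^c$ both meet every $I_i$ in positive measure. Let $E_{i,k}$ be the event that $X$ has exactly $k$ jumps, all with size in $S\cap I_i$. Define a square integrable payoff $F\ge0$ by
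$$F^2:=\sum_{i,k\ge1}2^{-i}k^{-2}\,\mathbb 1_{E_{i,k}}/\mathbb P(E_{i,k}).$$

The payoff vanishes if there is a jump in $S^c$. Hence
$$J(u)=\exp\Big(\int_{S^c}u^2\,d\mu\Big)J(u\mathbb 1_S),$$
and in particular $u^*=0$ on $S^c$.

If a dyadic step function $u$ takes a value $a<1$ on some $I_i$, then $J(u)$ is at least a positive multiple of $\sum_kk^{-2}a^{-2k}=+\infty$. Every dyadic step function with finite variance therefore satisfies $u\ge1$, and so
$$J(u)\ge e^{\mu(S^c)}J^*,\qquad\|u-u^*\|^2\ge\mu(S^c).$$
Thus the exact minimizers of $V$ on the grids stay away from $u^*$, while the iterates (3.6) converge to it. The example also shows that Theorem 3.6(ii) fails for $p=2$. Part (i) still applies. □

## 5 Concluding remarks

For pure-jump Lévy processes, an explicit recursion finds the optimal change of the Lévy measure whenever the payoff is nonzero and the optimization problem has a finite value. A payoff moment of order above two suffices to attain the minimal variance as well.

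The algorithms assume that the cell masses are known, and that the jumps in the cells and the remainder of the process can be simulated exactly. The rates of Section 3.1 concern bounded payoffs and the constrained algorithm. No rate is claimed under (A) alone. Gaussian components, state-dependent intensities and numerical performance are not treated here.
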